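# ON THE OPTIMALITY OF CONTROLLED INNER ITERATIONS IN THE JACOBI–DAVIDSON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi–Davidson method discards a Krylov space whenever it leaves its inner iteration. We ask whether another stopping strategy, or another eigensolver, could do substantially less work. We consider the smallest eigenvalue $\lambda$, assumed simple, of a real symmetric definite pencil $(A,B)$, in exact arithmetic and with a good starting vector. The nonzero eigenvalues of $A-\lambda B$ lie in an arbitrary given compact set $\Sigma\subset[1,\kappa]$, those of $B$ lie in $[1/\kappa,\kappa]$, and constants may depend on $\kappa$. Let $m_j$ be the least degree of a conjugate gradient residual polynomial bounded by $\exp(-2^j)$ on $\Sigma$. We prove that Jacobi–Davidson with the two main stopping criteria of Hochstenbach and Notay, evaluated at every inner step, reaches the accuracy $\exp(-2^J)$ with $O(m_0+\dots+m_J)$ matrix–vector products. If $m_J$ exceeds a constant and $m_{\lceil J/2\rceil}\ge J/4$, no method, even a randomized one, improves on this by more than a constant factor in the worst case over such pencils. Without the last condition we still determine the optimal order. In particular, for some spectra every eigensolver loses a factor $\log\log(1/\varepsilon)$ at accuracy $\varepsilon$ against the conjugate gradient method that knows $\lambda$.

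**Key words.** eigenvalue, Jacobi–Davidson, inner iterations, stopping criteria, superlinear convergence, matrix–vector complexity

**AMS subject classifications.** 65F15, 65F10, 68Q17

## 1. Introduction

The Jacobi–Davidson (JD) method [15] computes selected solutions of large eigenproblems

$$A\mathbf x=\lambda B\mathbf x. \tag{1.1}$$

Here $A$ and $B$ are real symmetric, $B$ is positive definite, and $\lambda$ is the smallest eigenvalue. We write $T=A-\lambda B$ and $\rho(\mathbf u)=\mathbf u^TA\mathbf u/\mathbf u^TB\mathbf u$. A positive definite preconditioner may be included by transforming the pencil with its square root.

Each outer step of JD solves a correction equation by an inner iteration. Hochstenbach and Notay [7], extending [12, 16], bounded the outer residual by quantities available during that iteration. They derived criteria that exit when further inner steps have become useless. Such criteria look one outer step ahead and do not tell whether the *total* work is close to the least possible. There is reason for doubt, because any superlinear convergence of the inner solver must be built up again after each exit.

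The usual yardstick, due to Knyazev [8], is an ideal method: conjugate gradients (CG) applied to $T\mathbf x=0$ with $\lambda$ known. Stathopoulos [16] argued that JD with adaptive stopping stays within a small constant factor of such a method.

In this paper we compare JD with all methods that access the pencil through *queries* $\mathbf q\mapsto(A\mathbf q,B\mathbf q)$. Fix $\kappa\ge2$ and a nonempty compact set $\Sigma\subset[1,\kappa]$. Let $\mathcal C(\Sigma)$ be the class of pencils, of any order, such that $\kappa^{-1}I\preceq B\preceq\kappa I$, zero is a simple eigenvalue of $T$, and the other eigenvalues of $T$ lie in $\Sigma$. The ideal method is described by

$$m_j=\min\{\deg p:\ p(0)=1,\ |p|\le\exp(-2^j)\text{ on }\Sigma\},\qquad j\ge0. \tag{1.2}$$

For the target accuracy $\varepsilon=\exp(-2^J)$, put

$$N_*=\min_{0\le i\le J}\Big(m_i^2+\sum_{i<j\le J}m_j\Big). \tag{1.3}$$

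Assume exact arithmetic, a starting vector with $\rho(\mathbf u_0)-\lambda$ below a constant, and $m_J$ above a constant. We prove three statements, with constants that depend on $\kappa$ and the thresholds of the criteria, but not on $\Sigma$, $J$ or the order.

* Every method needs $\Omega(N_*)$ queries to approximate $\lambda$ within $\varepsilon$ on $\mathcal C(\Sigma)$, and $O(N_*)$ queries suffice.
* JD with inner CG and criteria (A) and (B) of [7], evaluated at every inner step, needs $O(m_0+\dots+m_J)$ queries.
* The two orders agree whenever $m_{\lceil J/2\rceil}\ge J/4$.

Since $J=\log_2\log(1/\varepsilon)$, the last condition excludes only spectra on which the ideal method converges extremely fast. For all other spectra, the cost of restarting the inner iteration is inherent in the eigenproblem. Unrestarted Davidson methods, block methods and locally optimal recurrences must pay it too.

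For linear systems, the optimality of Krylov methods goes back to Nemirovsky [10], and sharp randomized bounds are given in [6]. The result closest to ours is [2, Theorem 1.7]: for any compact spectral set, the degree of the best residual polynomial bounds the cost of solving linear systems from below. The eigenvalue lower bounds in [1, 14] are expressed through gaps, accuracy and dimension. All these results concern a single matrix, and no such result can exceed the order $m_J$ here, since the Lanczos method attains that order when $B=I$. Our bound comes from the noncommutativity of $A$ and $B$. We borrow rotation and Gaussian conditioning arguments from [3, 14], and the dimension count in Lemma 2.4 is in the spirit of Nisan [11].

The lower bound is stated in §2.1, proved in §§2.2–2.6, and carried over to preconditioned standard eigenproblems in §2.7. The stopping criteria are analyzed in §3. Examples and conclusions follow in §§4 and 5.

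## 2. Theoretical results

### 2.1. General theorem

A *method* is a measurable, possibly randomized rule that chooses each query, and finally an output, from the starting vector and the earlier answers. Its memory and arithmetic are unlimited, and it may know the distribution of its input. In this section $C$ and $O(\cdot)$ involve constants that depend only on $\kappa$. Squaring a polynomial, and using Chebyshev polynomials, gives

$$1\le m_j\le m_{j+1}\le2m_j,\qquad m_j\le C2^j. \tag{2.1}$$

Put $m=m_J$. The set $\Sigma$ has at least $m$ points, and we choose Leja points $\mu_1,\dots,\mu_m$ in it (see [13]). That is, with $\omega_i(\mu)=\prod_{s\le i}(\mu-\mu_s)$, the point $\mu_{i+1}$ maximizes $|\omega_i|$ on $\Sigma$. Denote the maximum by $d_i$.

Let $T_0$ be diagonal, with the simple eigenvalue $0$ and the eigenvalues $\mu_s$ of multiplicity $\lceil m^5/s^2\rceil$. For large $m$ its order satisfies $n\le2m^5$. Define

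$$T=UT_0U^T,\qquad B=I+\frac{W}{8\sqrt n},\qquad A=T+\lambda B,\qquad \mathbf u_0=m\mathbf x+\mathbf g. \tag{2.2}$$

Here $U$ is Haar orthogonal and $\mathbf x$ is its column in $\ker T$. Further, $W=(W_0+W_0^T)/\sqrt2$ with $W_0$ standard Gaussian, $\lambda$ is uniform on $[0,1]$, and $\mathbf g\sim\mathcal N(0,I/n)$. The four objects $U,W,\lambda,\mathbf g$ are independent.

**THEOREM 2.1.** *There are $c>0$ and $m_*$, depending only on $\kappa$, such that the following holds if $m=m_J\ge m_*$. With probability at least $1-e^{-m}$, the pencil (2.2) belongs to $\mathcal C(\Sigma)$ and $\rho(\mathbf u_0)-\lambda\le C/m^2$. A method that is given $\mathbf u_0$ and makes at most $cN_*$ queries returns a number within $\varepsilon$ of $\lambda$ with probability at most $2/m$.*

The theorem also applies to eigenvectors, since one further query gives the Rayleigh quotient of a computed vector.

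The proof divides the queries into phases. Few shifts $\theta$ admit a long approximate Krylov sequence of $A-\theta B$ within the span of the queries (§2.4). If $\lambda$ is not one of them, every vector in that span has a component in each of three separate parts of the spectrum (§2.5). In that case $\lambda$ can be moved without changing any answer, so it is unlikely to be exceptional after the next phase either (§2.6).

### 2.2. Phases and interpolation

Let $\Lambda=2^a\ge8$. It will be fixed in terms of $\kappa$ at the end of the proof, and the constants in $C$ and $O(\cdot)$ do not depend on it. We assume that $m$ is large in terms of $\kappa$ and $\Lambda$.

Let $K$ be the largest integer such that $j_0=J-aK\ge0$ and $m_{j_0}\ge\sqrt m$. By (2.1), $K\ge1$. Put $j_k=j_0+ak$ and $L_k=2^{j_k}$, so that $\varepsilon=e^{-L_K}$. With $t_0=0$, define for $1\le k\le K$

$$h_k=\lfloor m_{j_{k-1}}/9\rfloor,\qquad t_k=\min\{t_{k-1}+h_k,\ \lfloor h_k^2/10\rfloor\},\qquad N=t_K.$$

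Phase $k$ consists of queries $t_{k-1}+1,\dots,t_k$. We have $100\le h_1\le\dots\le h_K$ and $2N+1\le m^2$.

**LEMMA 2.2.** *We have $h_k+t_k+\log n=O(L_{k-1})$. Moreover $N\ge cN_*$, where $c>0$ depends only on $\kappa$ and $\Lambda$.*

*Proof.* The first statement follows from (2.1), the geometric growth of the $L_k$, and $\sqrt m\le CL_0$.

By its recursion, $N$ equals either $\sum_kh_k$ or $\lfloor h_i^2/10\rfloor+\sum_{k>i}h_k$ for some $i$. Taking the index $j_{i-1}$ in (1.3) and using (2.1) bounds $N_*$ by a constant times $h_i^2+\sum_{k>i}h_k$. This settles the second case. The maximality of $K$ bounds $h_1^2$ by a constant times $m$, hence by a constant times $h_K$. So the choice $i=1$ settles the first case. □

We need three facts on interpolation. First, if $y(\mu)=\sum_i\omega_i(\mu)y_i$ has values in a normed space, then

$$d_i\|y_i\|\le2^i\max_{s\le i+1}\|y(\mu_s)\|. \tag{2.3}$$

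This follows by induction from $d_i\|y_i\|\le\|y(\mu_{i+1})\|+\sum_{l<i}d_l\|y_l\|$.

Second, a product of polynomials $\omega_i$ has modulus at least one at the origin. Hence (1.2) gives

$$d_{i_1}\cdots d_{i_r}\ge e^{-L_{k-1}}\qquad\text{if } i_1+\dots+i_r<9h_k. \tag{2.4}$$

Third, apply (2.3) and (2.4) to the leading coefficient of a Lagrange basis polynomial for $\mu_1,\dots,\mu_{9h_k}$. Since all distances are at most $\kappa$, we obtain

$$\prod_{s'\in S\setminus\{s\}}|\mu_s-\mu_{s'}|\ge e^{-O(L_{k-1})}\qquad\text{for } s\in S\subset\{1,\dots,9h_k\}. \tag{2.5}$$

### 2.3. The randomness of the answers

By Lemma 2.2 it suffices to consider a method with exactly $N$ queries $\mathbf q_1,\dots,\mathbf q_N$. We may fix its random numbers and take the queries orthonormal. Let $Q_t$ be the span of the first $t$ of them, with $Q_t=\{0\}$ for $t\le0$.

Give the method further independent vectors $\mathbf u_1,\dots,\mathbf u_N\sim\mathcal N(0,I/n)$. We may then assume that

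$$\mathbf q_t\in\operatorname{span}(\mathbf u_0,\dots,\mathbf u_N)+AQ_{t-1}+BQ_{t-1}. \tag{2.6}$$

Indeed, the law of (2.2) is orthogonally invariant. Its conditional law after $t-1$ queries is therefore invariant under the orthogonal maps that fix $V=\operatorname{span}(\mathbf u_0,\dots,\mathbf u_{t-1})+AQ_{t-1}+BQ_{t-1}$ pointwise; by induction, $V\supset Q_{t-1}$. Choose such a map $O$ with $O\mathbf q_t\in V+\operatorname{span}(\mathbf u_t)$ and continue the method on $(O^TAO,O^TBO)$. Its success probability is unchanged, and its next query amounts to the query $O\mathbf q_t$ for $(A,B)$.

Let $\Pi_s$ be the spectral projector of $T$ for $\mu_s$, and $\Pi_S=\sum_{s\in S}\Pi_s$. On $Q_N$ we also use the weighted norm

$$\Big|\sum_t\zeta_t\mathbf q_t\Big|^2=\sum_t1000^{2t}\zeta_t^2.$$

**LEMMA 2.3.** *With probability at least $1-e^{-m}$, we have $\frac12I\preceq B\preceq\frac32I$ and $\|[\mathbf g,\mathbf u_1,\dots,\mathbf u_N]\|\le2$, and the following holds for all $1\le s\le m$ and $1\le t\le N$. If $\mathbf q,\mathbf q'\in Q_t$ and $\Pi_s\mathbf q=\Pi_s(\sum_i\xi_i\mathbf u_i+B\mathbf q')$, then*

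$$|\mathbf q'|\le|\mathbf q|,\qquad \|\xi\|+\|\mathbf q'\|\le m^2C^t\,\|\Pi_s\mathbf q\|. \tag{2.7}$$

*Proof.* Condition on $U$, $\lambda$ and the $\mathbf u_i$. Given the earlier answers, the component of $W\mathbf q_t$ in $Q_t^\perp$ is standard Gaussian in that space, by the orthogonal invariance of $W$ and the independence of its entries. Add an independent standard Gaussian vector of $Q_t$, divide by $\sqrt n$, and call the result $\mathbf b_t$. The columns of

$$\Xi=[\mathbf g,\mathbf u_1,\dots,\mathbf u_N,\mathbf b_1,\dots,\mathbf b_N]$$

are then independent $\mathcal N(0,I/n)$ vectors, independent of $U$.

The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+y$ of $\sqrt p$, except with probability $2e^{-y^2/2}$ [4, Theorem II.13]. Each $\Pi_s$ has rank at least $m^3$. So, with the stated probability, $\|W\|\le4\sqrt n$, $\|\Xi\|\le2$, and $\sigma_{\min}(\Pi_s\Xi)\ge1/(3s)$ for all $s$.

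Define $B_0$ on $Q_N$ by $B_0\mathbf q_t=B\mathbf q_t-\mathbf b_t/8$. Then $B_0Q_t\subset Q_t$ and $\|B_0\|\le2$. The pseudoinverse of $\Pi_s\Xi$ gives a map $E_s=E_s\Pi_s$ into $Q_N$ with

$$E_s\mathbf u_i=0,\qquad E_s\mathbf b_t=8\mathbf q_t,\qquad \|E_s\|\le24s.$$

Thus $E_sT=\mu_sE_s$, and $E_sB=I+E_sB_0$ on $Q_N$. These identities and (2.6) show, by induction on $t$, that for $\mathbf q\in Q_t$

$$E_s\mathbf q=\sum_i\mu_s^i\,\mathbf y_i,\qquad\text{with }\mathbf y_i\in Q_{t-1-i}\text{ independent of }s.$$

Write $E_s=\sum_{i<m}\omega_i(\mu_s)F_i$. As $F_i$ is a divided difference of order $i$, it maps $Q_t$ into $Q_{t-1-i}$. By (2.3), $d_i\|F_i\|\le24(i+1)2^i$.

If an operator $F$ maps each $Q_t$ into $Q_{t-l}$, summing over its diagonals in the basis $(\mathbf q_t)$ gives $|F|\le2\cdot1000^{-l}\|F\|$. Hence, on $Q_N$,

$$|B_0|\le4,\qquad |E_s|\le\sum_i48(i+1)2^i\,1000^{-i-1}\le\tfrac1{20}.$$

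The hypothesis gives $E_s\mathbf q=(I+E_sB_0)\mathbf q'$, so $|\mathbf q'|\le2|E_s\mathbf q|$. The right side is at most $|\mathbf q|$, and also at most $48m\,1000^t\|\Pi_s\mathbf q\|$. Finally, $\|\xi\|\le3m(\|\Pi_s\mathbf q\|+2\|\mathbf q'\|)$. □

This proves the first assertion of Theorem 2.1.

### 2.4. Few shifts admit long Krylov sequences

Let $\mathcal F$ be the real inner product space with orthonormal basis $we_i$, where $0\le i\le N$ and $w$ is a word in two letters $X,Y$. The length of $w$ is the *degree*, and $\mathcal F_0$ is the span of the $e_i$. The letters act by left multiplication. The adjoint $X^*$ deletes an initial $X$ and annihilates the other basis elements, and similarly for $Y^*$. For $\theta\in[0,1]$, put $X_\theta=X-\theta Y$ and $D_\theta=Y^*+\theta X^*$. Then

$$X^*X_\theta=I,\qquad D_{\theta'}X_\theta=(\theta'-\theta)I. \tag{2.8}$$

If $g\in\mathcal F$ has degree at most $t$ and $\pi$ is a polynomial of degree at most $i$, then

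$$\|\pi(X_\theta)g\|\ge2^{-i-t}\|\pi\|_1\|g\|, \tag{2.9}$$

where $\|\pi\|_1$ is the sum of the moduli of the coefficients. To see this, note that $X_\theta/\sqrt{1+\theta^2}$ is an isometry that raises degrees by one, hence an orthogonal sum of unilateral shifts. So (2.9) reduces to the inequality $\|\pi\gamma\|_2\ge2^{-i-t}\|\pi\|_1\|\gamma\|_2$ for scalar polynomials with $\deg\gamma\le t$. That inequality holds because the Mahler measure $\mathsf M$ is multiplicative and $2^{-\deg p}\|p\|_1\le\mathsf M(p)\le\|p\|_2$ [9].

Define $\Phi(we_i)=w(A,B)\mathbf u_i$. By (2.6) we can choose successively, using only what the method knows, elements

$$\hat q_t\in\mathcal F_0+X\mathcal Q_{t-1}+Y\mathcal Q_{t-1}\quad\text{with}\quad\Phi\hat q_t=\mathbf q_t,\qquad\mathcal Q_t=\operatorname{span}(\hat q_1,\dots,\hat q_t).$$

Then $\Phi:\mathcal Q_t\to Q_t$ is bijective, the elements of $\mathcal Q_t$ have degree less than $t$, and $X^*,Y^*$ map $\mathcal Q_t$ into $\mathcal Q_{t-1}$.

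Let $G_t(\ell,\theta)$ be the least $G\ge1$, or infinity if there is none, such that

$$\|g\|\le G\operatorname{dist}(X_\theta^\ell g,\mathcal Q_t)\qquad\text{for all }g\in\mathcal F.$$

A large value means that $\mathcal Q_t$ nearly contains a sequence $g,X_\theta g,\dots,X_\theta^\ell g$. Applying $X^*$ shows that $G_t$ is nonincreasing in $\ell$. Also $G_0=1$.

**LEMMA 2.4.** *Let $\nu,i$ be positive integers, $0\le t-t'<\nu i$, $0<\delta\le1$ and $G\ge1$. The set of $\theta\in[0,1]$ with*

$$G_{t'}(\ell,\theta)\le G,\qquad G_t(\ell+\nu+i,\theta)>G':=4^{\nu+i+t}\delta^{-\nu}G$$

*has measure at most $2\nu\delta$.*

*Proof.* Otherwise the set contains points $\theta_1,\dots,\theta_\nu$ at mutual distance at least $\delta$. Write $X_s=X_{\theta_s}$. There are unit vectors $g_s$ with $\operatorname{dist}(X_s^{\ell+\nu+i}g_s,\mathcal Q_t)<1/G'$. We may take them of degree less than $t$. Indeed, the image of the part of higher degree is at least as long as that part, and is orthogonal to $\mathcal Q_t$ and to the image of the rest. Applying $X^*$ gives the same distance bound for all lower powers of $X_s$.

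Project the $\nu i$ vectors $X_s^{\ell+\nu-1+l}g_s$, $0\le l<i$, onto $\mathcal Q_t$. The projections are linearly dependent modulo $\mathcal Q_{t'}$. Hence there are polynomials $\pi_s$ of degree less than $i$, with $\max_s\|\pi_s\|_1=1$, such that

$$f=\sum_sX_s^{\ell+\nu-1}\pi_s(X_s)g_s\quad\text{satisfies}\quad\operatorname{dist}(f,\mathcal Q_{t'})\le\nu/G'.$$

Say $\|\pi_1\|_1=1$. By (2.8),

$$D_{\theta_2}\cdots D_{\theta_\nu}f=\prod_{s>1}(\theta_s-\theta_1)\;X_1^\ell\,\pi_1(X_1)g_1.$$

Each $D_\theta$ preserves $\mathcal Q_{t'}$ and has norm at most $\sqrt2$. With (2.9) we find $\delta^{\nu-1}2^{-i-t}\le G\,2^{\nu/2}\nu/G'$, which contradicts the choice of $G'$. □

Put $I_0=[0,1]$ and, for $k\ge1$,

$$I_k=\{\theta\in[0,1]:\ \log G_{t_k}(h_k+d,\theta)\le64(h_k/d)^2L_k\ \text{ for }1\le d\le h_k\}.$$

This set is determined by the first $t_k$ answers and the $\mathbf u_i$. Since $h_{k-1}\le h_k$, monotonicity gives

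$$\log G_{t_{k-1}}(h_k+d,\theta)\le64(h_k/d)^2L_{k-1}\qquad(\theta\in I_{k-1},\ 1\le d\le h_k). \tag{2.10}$$

**LEMMA 2.5.** *If $\Lambda$ is large enough, $I_{k-1}\setminus I_k$ has measure at most $2m^2e^{-L_k}$.*

*Proof.* Write $h=h_k$. For each $d$ we apply Lemma 2.4 once, with $t=t_k$, $\delta=e^{-L_k}$ and $\nu,i\le h$. By Lemma 2.2, $4^{\nu+i+t}\le e^{L_k}$ for large $\Lambda$. Hence $\log G'\le\log G+(\nu+1)L_k$.

If $d\le8\sqrt h$, take $t'=\ell=0$, $G=1$ and $\nu=i=\lfloor h/3\rfloor+1$. This is allowed because $t_k\le h^2/10$. Then $\nu+i\le h$ and $\log G'\le hL_k\le64(h/d)^2L_k$.

If $d>8\sqrt h$, take

$$t'=t_{k-1},\qquad\ell=h+\lceil d/2\rceil,\qquad i=\lfloor d/4\rfloor,\qquad\nu=\lfloor h/i\rfloor+1.$$

As $d>80$, we have $\nu\le5h/d+1\le d/5$, so $\ell+\nu+i\le h+d$. With $G$ taken from (2.10),

$$\log G'\le(256/\Lambda+7)(h/d)^2L_k\le64(h/d)^2L_k.$$

Adding the measures of the $h$ exceptional sets gives the result. □

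### 2.5. Spectral components of the queries

**LEMMA 2.6.** *Assume the event of Lemma 2.3. Fix a phase $k$, and write $h=h_k$, $L=L_{k-1}$ and $\mathcal W=\mathcal Q_{t_{k-1}}$. Suppose that $\lambda\in I_{k-1}$ and that $\|f\|\le\Gamma\|\Phi f\|$ on $\mathcal W$, where $\Gamma\ge1$. Then, for every $S\subset\{1,\dots,9h\}$ with $3h$ elements,*

$$\|f\|\le e^{O(L)}\,\Gamma\,\|\Pi_S\Phi f\|\qquad(f\in\mathcal Q_{t_k}).$$

*Proof.* By Lemma 2.2, factors such as $m$, $C^h$ and $C^{t_k}$ are $e^{O(L)}$. Let $f\in\mathcal Q_t$ with $t_{k-1}\le t\le t_k$, and put $\eta=\|\Pi_S\Phi f\|$.

*Splitting $f$.* We have $f=a_0+YD_\lambda f+X_\lambda X^*f$ with $a_0\in\mathcal F_0$. Iterating gives

$$f=\sum_iX_\lambda^i(a_i+Y\varphi_i),\qquad a_i\in\mathcal F_0,\quad\varphi_i=D_\lambda X^{*i}f\in\mathcal Q_{t-1-i}.$$

Put $a(\mu)=\sum\mu^ia_i$ and $\varphi(\mu)=\sum\mu^i\varphi_i$. Then $\Pi_s\Phi f=\Pi_s(\Phi a(\mu_s)+B\Phi\varphi(\mu_s))$, and (2.7) gives

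$$|\Phi\varphi(\mu_s)|\le|\Phi f|\quad(s\le m),\qquad\|a(\mu_s)\|+\|\Phi\varphi(\mu_s)\|\le e^{O(L)}\eta\quad(s\in S). \tag{2.11}$$

Let $\mathcal P$ be the projector on $\mathcal Q_t$ that annihilates $\mathcal W$ and fixes the later $\hat q_\tau$. Transported by $\Phi$, both $\mathcal P$ and $I-\mathcal P$ are contractions in both norms. Expand

$$\mathcal P\varphi(\mu)=\sum_i\omega_i(\mu)g_i.$$

Then $g_i\in\mathcal P\mathcal Q_{t-1-i}$, so $g_i=0$ unless $t-1-i>t_{k-1}$. In particular only $i<h$ occurs. Lagrange interpolation on $S$, using (2.5) and (2.11), bounds $\|\Phi\mathcal P\varphi\|$ by $e^{O(L)}\eta$ on $[1,\kappa]$. By (2.3) and (2.4),

$$|\Phi g_i|\le2^id_i^{-1}|\Phi f|\qquad\text{and}\qquad|\Phi g_i|\le e^{O(L)}\eta. \tag{2.12}$$

Put $f'=f-\sum_i\omega_i(X_\lambda)Yg_i$.

*The bound on $f'$.* The element $f'$ arises by substituting $X_\lambda$ for $\mu$ in

$$\psi(\mu)=a(\mu)+Y(I-\mathcal P)\varphi(\mu).$$

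Since $(I-\mathcal P)\varphi(\mu)\in\mathcal W$, the hypothesis and (2.11) give $\|\psi(\mu_s)\|\le e^{O(L)}\Gamma\eta$ for $s\in S$. Divide $\psi$ by $p(\mu)=\prod_{s\in S}(\mu-\mu_s)$. The remainder is the Lagrange interpolant, so (2.5) yields

$$f'=p(X_\lambda)g+z,\qquad\|z\|\le e^{O(L)}\Gamma\eta,$$

where $z$ has degree at most $t+3h$.

By (2.8), $p(X_\lambda)=RX_\lambda^{3h}$ with $R=\prod_{s\in S}(I-\mu_sX^*)$. The inverse of $R$ is a power series in $X^*$, so it preserves $\mathcal W$. On elements of degree at most $t+3h$ its norm is at most

$$\sum_{i\le t+3h}\binom{i+3h-1}{i}\kappa^i=e^{O(L)}.$$

Moreover $X^{*h}f'=X^{*h}f\in\mathcal W$. Therefore

$$X_\lambda^{2h}g=R^{-1}X^{*h}(f'-z)$$

lies within $e^{O(L)}\Gamma\eta$ of $\mathcal W$. Now (2.10) with $d=h$ bounds $\|g\|$, and hence $\|f'\|$, by $e^{O(L)}\Gamma\eta$. We have shown that

$$\|f\|\le e^{O(L)}\Gamma\eta+\sum_iC^i\|g_i\|. \tag{2.13}$$

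*The bound on the $g_i$.* Let $c_t$ be the least constant with $\|f\|\le c_t|\Phi f|$ on $\mathcal Q_t$. By (2.13) and the first part of (2.12),

$$c_t\le e^{O(L)}\Gamma+\sum_{i:\ t-1-i>t_{k-1}}(2C)^id_i^{-1}c_{t-1-i}.$$

Unrolling this recursion gives a sum over sequences $(i_1,\dots,i_r)$ with $\sum_l(i_l+1)<h$. There are at most $2^h$ such sequences. By (2.4), each has weight at most $(2C)^he^L$. Thus $c_t\le e^{O(L)}\Gamma$. The second part of (2.12) now gives $\|g_i\|\le e^{O(L)}\Gamma\eta$, and (2.13) completes the proof. □

### 2.6. Moving the eigenvalue

Split the spectrum of $T_0$ into three sets at mutual distance at least $\gamma\in(0,1]$. Let $P_1,P_2,P_3$ be the corresponding spectral projectors of $T$. For given $t$ and $\Gamma\ge1$, let $\mathcal E$ be the event that

$$\|\mathbf q\|<\Gamma\|P_a\mathbf q\|\quad(0\ne\mathbf q\in Q_t,\ a=1,2,3),\qquad\|B\|<2,\quad\|\mathbf u_0\|<2m,\quad0<\lambda<1-\tfrac1m.$$

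**LEMMA 2.7.** *Let $\mathcal Z\subset\mathbb R$ be a set of measure at most $\zeta$, determined measurably by the first $t$ answers and the $\mathbf u_i$. Then, with an absolute constant $C_0$,*

$$\Pr(\mathcal E,\ \lambda\in\mathcal Z)\le2(n\Gamma/\gamma)^{C_0}\zeta.$$

*Proof.* Condition on $\mathbf u_1,\dots,\mathbf u_N$. Suppose first that the matrix $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_t]$ is fixed in advance. Put

$$R_a=I-\mathbf Q(\mathbf Q^TP_a\mathbf Q)^{-1}\mathbf Q^TP_a,\qquad\Delta=\frac12\sum_{(a,b,c)}R_b^TP_aBP_aR_c,$$

where the sum runs over the permutations of $(1,2,3)$. We have $R_a\mathbf Q=0$ and $R_aP_b=P_b$ for $b\ne a$. Hence $\Delta$ is symmetric, $\Delta\mathbf Q=0$, and $P_a\Delta P_a=P_aBP_a$ for each $a$.

Consequently there is a skew-symmetric $Z$ with

$$ZT-TZ=\Delta-B.$$

In the eigenbasis of $T$, it is obtained by dividing the entries outside the three diagonal blocks by differences of eigenvalues.

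Keep $B$ and $\mathbf u_0$ fixed, and follow the flow $\dot U=ZU$, $\dot\lambda=1$. Along it $\dot A=\Delta$, so the answers $A\mathbf Q$ and $B\mathbf Q$ do not change. As long as $\|\mathbf q\|\le2\Gamma\|P_a\mathbf q\|$ on $Q_t$, the formulas bound $Z$ and its first derivatives in $U$ by a fixed power of $n\Gamma/\gamma$. Such a power also bounds the divergence of the flow with respect to Haar measure, and the rate of change of the log-density $-n\|\mathbf u_0-m\mathbf x\|^2/2$ of $\mathbf u_0$.

Choose $C_0$ large and put $\delta_*=(n\Gamma/\gamma)^{-C_0}\le1/m$. For $0\le\delta\le\delta_*$, the time-$\delta$ map $\Psi$ is then defined and injective on $\mathcal E$, and it distorts probability by a factor at most two. Thus

$$\mathbb E[1_{\mathcal E}\,F\circ\Psi]\le2\,\mathbb E[F]\qquad\text{for all measurable }F\ge0. \tag{2.14}$$

We now allow adaptive queries. Since $\Psi$ preserves $\mathbf u_0$, we may multiply $F$ by any nonnegative function of $\mathbf u_0$. So, for fixed $\mathbf Q$ and $F$, (2.14) holds under almost every conditional law given $\mathbf u_0$. Apply this to countable dense sets of matrices $\mathbf Q$ and of continuous compactly supported $F\ge0$. The integrand on the left is lower semicontinuous in $\mathbf Q$. By Fatou's lemma, almost every conditional law satisfies (2.14) for all $\mathbf Q$ and all such $F$, and hence for all measurable $F\ge0$.

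Under such a law, $\mathbf q_1$ is fixed. Repeat the argument for the matrices $\mathbf Q$ with this first column, conditioning on the first answer, and continue in this way. After $t$ steps, (2.14) holds for the actual queries, conditionally on all $t$ answers.

At that point $\mathcal Z$ is fixed. Take $F=1_{\{\lambda-\delta\in\mathcal Z\}}$ and remove the conditioning to get

$$\Pr(\mathcal E,\lambda\in\mathcal Z)\le2\Pr(\lambda-\delta\in\mathcal Z).$$

The average of the right side over $\delta\in[0,\delta_*]$ is at most $2\zeta/\delta_*$. □

*Proof of Theorem 2.1.* Let $\mathcal G_k$ be the event that the conclusions of Lemma 2.3 hold, $0<\lambda<1-1/m$, and $\lambda\in I_0\cap\dots\cap I_k$.

On $\mathcal G_{k-1}$, apply Lemma 2.6 successively to phases $1,\dots,k$, and note that $L_0+\dots+L_{k-1}\le2L_{k-1}$. Also $\|\Phi f\|\le mC^{t_k}\|f\|$ on $\mathcal Q_{t_k}$, since $A$ and $B$ are bounded. We obtain

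$$\|\mathbf q\|\le e^{O(L_{k-1})}\|\Pi_S\mathbf q\|\qquad(\mathbf q\in Q_{t_k})$$

for all $S\subset\{1,\dots,9h_k\}$ with $3h_k$ elements.

Sort $\mu_1,\dots,\mu_{9h_k}$ into three consecutive groups of equal size. By (2.5), between two neighboring groups the spectrum of $T_0$ has a gap of length at least $e^{-O(L_{k-1})}/m$. Cut the spectrum at these two gaps. Then $\mathcal G_{k-1}\subset\mathcal E$ for $t=t_k$, with nonrandom $\Gamma$ and $\gamma^{-1}$ of size $e^{O(L_{k-1})}$.

Apply Lemma 2.7 to $\mathcal Z=I_{k-1}\setminus I_k$, using Lemma 2.5. For $k=K$, apply it also to the interval of radius $\varepsilon$ around the output. This gives

$$\Pr(\mathcal G_{k-1}\setminus\mathcal G_k)\le e^{O(L_{k-1})-L_k},\qquad\Pr(\mathcal G_{K-1},\text{ success})\le e^{O(L_{K-1})-L_K}.$$

Now fix $\Lambda=L_k/L_{k-1}$ so large that these bounds are at most $e^{-L_{k-1}}$ and $e^{-L_{K-1}}$. The success probability is then at most $e^{-m}+1/m+3e^{-L_0}$. Since $L_0\ge\sqrt m/C$, this is at most $2/m$ for large $m$. □

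### 2.7. Standard eigenproblems with a preconditioner

For deterministic methods the lower bound carries over, with an arbitrarily small enlargement of $\Sigma$. The matrix and the preconditioner may individually be ill conditioned.

**COROLLARY 2.8.** *Let $m_J\ge m_*$ and $\sigma>0$. Consider a deterministic method that makes at most $cN_*-1$ products with a symmetric matrix $\mathcal A$ and a positive definite preconditioner $\mathcal K$. There is an input on which it misses the smallest eigenvalue $\lambda'$ of $\mathcal A$ by more than $\varepsilon/2$. On this input, $\lambda'$ is simple, the nonzero eigenvalues of $\mathcal K(\mathcal A-\lambda'I)$ lie within $\sigma$ of $\Sigma$, and the starting vector has Rayleigh quotient $\lambda'+O(m_J^{-2})$.*

*Proof.* Take a pencil (2.2) in the event of Lemma 2.3, and any $F\in\mathbb R^{2n\times n}$ with $F^TF=2B-I$. For a small fixed $\eta>0$, put

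$$\mathcal L=\frac1{\sqrt2}\begin{pmatrix}I&0\\F&\eta I\end{pmatrix},\qquad\mathcal K=\mathcal L\mathcal L^T,\qquad\mathcal A=\mathcal L^{-T}\operatorname{diag}(A,\mu_1I)\,\mathcal L^{-1},$$

and start from $\mathcal L(\mathbf u_0;0)$. The matrix $\mathcal K(\mathcal A-\theta I)$ is similar to

$$\mathcal L^T(\mathcal A-\theta I)\mathcal L=\operatorname{diag}(A-\theta B,\mu_1I)+O(\eta|\theta|).$$

Hence $\lambda'=\lambda+O(\eta)$, and the input has the stated properties if $\eta$ is small enough.

The starting vector and each product can be simulated with one query, choosing $F$ during the run as follows.

* To apply $F^T$ to $\mathbf y$, write $\mathbf y=F\mathbf z+\mathbf y'$, where $\mathbf z$ is in the span of the earlier queries and $\mathbf y'$ is orthogonal to their images. Declare $\mathbf y'$ orthogonal to the range of $F$, and return $(2B-I)\mathbf z$.
* To apply $F$ to $\mathbf z$, query $\mathbf z$. Choose an image orthogonal to the declared vectors, with the norm and inner products required by $F^TF=2B-I$.

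Fewer than $n$ vectors are declared, so $F$ can be completed at the end. A method that always had error at most $\varepsilon/2$ would therefore contradict Theorem 2.1. □

## 3. Stopping criteria for JD

We first specify the method. Scale the current vector so that $\mathbf p=B\mathbf u$ has norm one. Put

$$\theta=\rho(\mathbf u),\qquad\mathbf r=(A-\theta B)\mathbf u,\qquad b=\mathbf u^TB\mathbf u,\qquad P=I-\mathbf p\mathbf u^T/b.$$

If $\|\mathbf r\|<\varepsilon$, return $\mathbf u$. Otherwise apply CG, starting from zero, to the correction equation

$$M\mathbf y=-\mathbf r,\qquad M=P(A-\theta B)P^T,\qquad\mathbf t=P^T\mathbf y. \tag{3.1}$$

Each CG step costs one query. For the current iterate let $\mathbf r_{\rm in}=-\mathbf r-M\mathbf y$ and $\mathbf z=\mathbf u+\mathbf t$, and define

$$g=\|\mathbf r_{\rm in}\|,\quad\alpha=|1+\mathbf p^TB\mathbf t|,\quad s=\frac{\|(I-\mathbf p\mathbf p^T)B\mathbf t\|}{\alpha},\quad\beta=|\mathbf p^T(A-\theta B)\mathbf z|.$$

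For $\alpha\ne0$, Corollary 2.4 of [7] gives

$$\min_\xi\frac{\|(A-\xi B)\mathbf z\|}{\|B\mathbf z\|}\le\bar r:=\begin{cases}\dfrac{\sqrt{g^2+\beta^2}}{\alpha\sqrt{1+s^2}}&\text{if }\beta<gs,\\[2ex]\dfrac{g+\beta s}{\alpha(1+s^2)}&\text{otherwise.}\end{cases} \tag{3.2}$$

That corollary uses the norm of a projection of $\mathbf r_{\rm in}$ in place of $g$, but $\bar r$ is increasing in $g$.

With thresholds $0<\tau_1<1$ and $\tau_3>0$, the two main criteria of [7, §3] are

$$g<\tau_1\|\mathbf r\|\quad\text{and}\quad\bar r<\varepsilon, \tag{A}$$

$$g<\tau_1\|\mathbf r\|,\quad\frac{\beta s}{\alpha(1+s^2)}>\frac\varepsilon2\quad\text{and}\quad g<\tau_3\frac{\beta s}{\sqrt{1+s^2}}. \tag{B}$$

If (A) holds, return $\mathbf z$. If (B) holds, begin a new outer step from $\mathbf z$, or from the lowest Ritz vector in any space of computed vectors that contains $\mathbf z$.

In [7] the values $\alpha,s,\beta$ are updated only twice per outer step, and there is an optional third criterion. We use the current values, which requires no further queries, and we omit the third criterion. Constants may now depend on $\kappa,\tau_1,\tau_3$, and $\asymp$ denotes equality up to such constants.

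**THEOREM 3.1.** *There is a constant $e_*>0$ with the following property. Let $(A,B)\in\mathcal C(\Sigma)$ and $\rho(\mathbf u_0)-\lambda\le e_*^2$. Then JD with criteria (A) and (B) returns a vector whose Rayleigh quotient is within $\varepsilon$ of $\lambda$, after $O(m_0+\dots+m_J)$ queries. If also $\rho(\mathbf u_0)-\lambda\le\exp(-2^{i+1})$ with $0\le i\le J$, it makes $O(m_i+\dots+m_J)$ queries.*

*Proof.* Consider an outer step with $e=\sqrt{\theta-\lambda}\le e_*$.

*Sizes of the monitored quantities.* From $\mathbf u^TT\mathbf u=e^2b$ we get $\|T\mathbf u\|\asymp e$, and hence $\|\mathbf r\|\asymp e$. Moreover,

$$M=A-\theta B-(\mathbf r\mathbf p^T+\mathbf p\mathbf r^T)/b=T+O(e),\qquad M\mathbf u=0.$$

CG therefore runs in $\mathbf u^\perp$. By Weyl's inequality, the eigenvalues of $M$ on that space lie within $O(e)$ of $\Sigma$.

From the first CG step on, $-\mathbf r^T\mathbf y=\mathbf y^TM\mathbf y$ lies between $\|\mathbf r\|^4/\mathbf r^TM\mathbf r$ and $\mathbf r^TM^+\mathbf r$. Thus $|\mathbf r^T\mathbf y|\asymp e^2$ and $\|\mathbf y\|\asymp e$. Since $\mathbf y\perp\mathbf u$ and $\mathbf t-\mathbf y$ is a multiple of $\mathbf u$, we have

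$$\alpha=1+O(e),\qquad s=\alpha^{-1}\min_\xi\|B(\mathbf y-\xi\mathbf u)\|\asymp e.$$

Finally,

$$(A-\theta B)\mathbf z=\beta_0\mathbf p-\mathbf r_{\rm in},\qquad\beta_0=\mathbf r^T\mathbf y/b,\quad|\beta_0|\asymp e^2,\quad\big|\beta-|\beta_0|\big|\le g. \tag{3.3}$$

*The exit is not too early.* If (B) holds, then $g=O((e^2+g)e)$, so $g=O(e^3)$. By (3.3), $\|T\mathbf z\|=O(e^2)$, and hence $\rho(\mathbf z)-\lambda=O(e^4)$. For small $e_*$, the next value of $e$ is at most $e^{3/2}$.

*The exit is not too late.* Suppose that $g\le c_0e^3$, with $c_0$ a sufficiently small constant. Then $\beta\asymp e^2$, and

$$g<\tau_1\|\mathbf r\|,\qquad\beta\ge gs,\qquad g<\min(1,\tau_3)\,\beta s/\sqrt{1+s^2}.$$

If the middle clause of (B) holds, then (B) holds. Otherwise $\bar r<\varepsilon$, and (A) holds.

*Cost of one outer step.* Let $j$ be the least integer with $\exp(-2^j)\le e$. Take a polynomial $p$ of degree $m_j$ as in (1.2). We may assume that its zeros lie in $[1,\kappa]$, because projecting their reciprocals onto $[1/\kappa,1]$ does not increase $|p|$ on $\Sigma$. Then $|p'|\le m_j(2\kappa)^{m_j}$ on $[0,2\kappa]$. So, for a constant $C_1>1$, we have $|p|\le C_1^{m_j}e$ on the spectrum of $M$ in $\mathbf u^\perp$.

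If $e\le C_1^{-2m_j}$, the optimality of CG applied to $p^5$ gives $g=O(e^{7/2})\le c_0e^3$ within $5m_j$ steps. Otherwise the Chebyshev bound gives $g\le c_0e^3$ within $O(\log(1/e))=O(m_j)$ steps.

*Total cost.* As $\log(1/e)$ grows by a factor at least $3/2$ per outer step, each $j$ occurs at most twice. A correction equation is solved only if $\varepsilon\le\|\mathbf r\|\le\sqrt e$, so $j\le J+1$. Under the additional hypothesis, also $j\ge i$. With (2.1), this gives both counts.

*Accuracy.* The returned vector has $e=O(e_*)$. It also has $\|\mathbf r\|=O(\varepsilon)$, by (3.2) and the identity $\mathbf r=P(A-\xi B)\mathbf u$, valid for all $\xi$. Its Rayleigh quotient error is therefore $O(e_*\varepsilon)\le\varepsilon$. □

**THEOREM 3.2.** *Let $m_J$ exceed a suitable constant. Consider methods that approximate $\lambda$ within $\varepsilon$, with probability at least $2/3$, for every pencil in $\mathcal C(\Sigma)$ and every start with $\rho(\mathbf u_0)-\lambda\le e_*^2$. The least worst-case number of queries of such a method is of exact order $N_*$. If $m_{\lceil J/2\rceil}\ge J/4$, then JD with criteria (A) and (B) attains this order.*

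*Proof.* The lower bound is Theorem 2.1.

For the upper bound, let $i$ attain the minimum in (1.3). The vector polynomials $\theta\mapsto(A-\theta B)^l\mathbf u_0$, $l\le m_i$, have $(m_i+1)(m_i+2)/2$ coefficients in all. These can be computed and queried in order of increasing $l$. Their span, a part of the generalized Krylov space of [8], contains $\mathbf u_0$ and $p(T)\mathbf u_0$, where $p$ is the polynomial defining $m_i$. For small $e_*$, its lowest Ritz vector therefore satisfies both hypotheses of Theorem 3.1. Continuing with JD gives a total of $O(N_*)$ queries.

Now assume $m_{\lceil J/2\rceil}\ge J/4$. If $i\ge J/2$, then $\sum_{j\le i}m_j\le(J+1)m_i\le5m_i^2$. If $i<J/2$, then $\sum_{j\le i}m_j\le\sum_{i<j\le J}m_j$. In both cases $m_0+\dots+m_J\le5N_*$. □

*Remark.* Criteria (A) and (B) are not the only order optimal ones. The proof of Theorem 3.1 also allows an exit as soon as $g\le\|\mathbf r\|^2$, the classical inexact Newton rule [5]. If this exit is added, the lower bound on $s$ is no longer needed. Since all outer iterates lie close to the unit eigenvector $\mathbf x$ in angle, the assumption $B\succeq\kappa^{-1}I$ may then be weakened to $\mathbf x^TB\mathbf x\ge\kappa^{-1}$. This matters when preconditioning makes the transformed $B$ ill conditioned.

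## 4. Examples

We evaluate $N_*$ for three spectra in $[1,2]$ and compare it with the ideal count $m_J$.

*An interval.* For $\Sigma=[1,2]$ we have $m_j\asymp2^j$, so $N_*\asymp m_J$. The restarts cost only a constant factor, in agreement with [16]. The same holds whenever $m_j$ grows geometrically.

*Equispaced eigenvalues.* Let $\Sigma=\{1+s/\ell:1\le s\le\ell\}$. If $p(0)=1$ and $\deg p=d<\ell$, interpolation at $d+1$ equispaced points of $\Sigma$ with spacing at least $1/(4d)$ gives $\max_\Sigma|p|\ge C^{-d}$. Hence $m_j\asymp\min(2^j,\ell)$. For $\log(1/\varepsilon)\ge\ell$,

$$N_*\asymp\ell\,\min\Big\{\ell,\ \log\Big(2+\frac{\log(1/\varepsilon)}{\ell}\Big)\Big\},$$

although the ideal method terminates after $\ell$ steps.

*A rapidly accumulating spectrum.* Let $\Sigma=\{1\}\cup\{1+\exp(-2^s):s\ge0\}$. Placing zeros at $1$ and at the $j+1$ largest points shows that $m_j\le j+2$. Interpolation at the $d+1$ largest points gives $\max_\Sigma|p|\ge C^{-d}\exp(-2^d)$ for degree $d$, so $m_j\ge j-O(1)$. Therefore

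$$N_*\asymp J^2\asymp m_J\log\log(1/\varepsilon).$$

For this one fixed set, no eigensolver stays within a constant factor of the ideal method as $\varepsilon\to0$, and JD is order optimal. By Theorem 3.1, no spectrum gives a ratio of larger order.

## 5. Conclusions

We determined, up to a constant factor, the number of matrix–vector products needed to refine the smallest eigenpair of a well-conditioned symmetric definite pencil, for any prescribed spectrum of $A-\lambda B$. Unless the ideal method converges extremely fast, this number is the sum of the costs of the ideal linear solves with $1,2,4,8,\dots$ correct digits. The criteria of [7] lead JD to spend at most this amount, up to a constant factor. It does so with short recurrences and without knowing the spectrum.

Our constants depend on $\kappa$ and are far from sharp, so the results do not rank practical codes whose costs differ by moderate factors. The lower bound holds a fortiori for classes of nonsymmetric pencils that contain $\mathcal C(\Sigma)$. We have not proved matching upper bounds for nonsymmetric pencils, interior eigenvalues or poor starting vectors.
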